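# Bootstrapping the Gaussian-smoothed mode at typical tilts: a sharp bandwidth threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano (1988) showed that the bootstrap consistently estimates the law of the kernel mode, centered at the mode of the smoothed density, if the density has a smooth nondegenerate peak and $nh^5/\log n\to\infty$. We determine how far this result extends for the Gaussian kernel and nonrandom bandwidths with $h\to0$ and $nh^5\to\infty$. The density is required only to lie under an exponential envelope, and errors are averaged over its exponential tilts. In this sense the bootstrap remains consistent under Romano's bandwidth condition, uniformly in the density. The logarithm is then necessary: without it, every estimator of the law fails at some fixed density, which can be taken Hölder of any order below two. If $\varepsilon^2=\log n/(nh^5)\to0$ and $nh^8\le1$, the minimax error has exact order $\varepsilon\log(1/\varepsilon)$, and the bootstrap attains it. Percentile intervals for the smoothed mode have vanishing average coverage error with or without the logarithm.

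*Key words and phrases:* Bootstrap, mode, kernel density estimates, exponential tilting, minimax lower bound.

## 1. Introduction

Proofs that the bootstrap works for the location of a maximum usually assume that the maximum is unique and has nonzero curvature, and they restrict the tuning constants. We ask which of these requirements are needed in the case of the mode.

Let $\varphi$ be the standard normal density, $\Phi$ its c.d.f., and $\varphi_h(x)=\varphi(x/h)/h$. Given a sample $X_1,\dots,X_n$ from a density $q$ and a bandwidth $h=h_n$, put

$$\hat q(t)=\frac1n\sum_{i=1}^n\varphi_h(t-X_i),\qquad \tilde q=q*\varphi_h .$$

Write $M(g)$ for the smallest maximizer of $g$. The sample mode is $\hat\theta=M(\hat q)$ and the smoothed mode is $\tilde\theta=M(\tilde q)$. A resample of size $n$ from the empirical distribution gives $\hat q^*$ and $\hat\theta^*=M(\hat q^*)$. The bootstrap estimates

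$$L_n(x;q)=P\{(nh^3)^{1/2}(\hat\theta-\tilde\theta)\le x\}\quad\text{by}\quad L_n^*(x)=P^*\{(nh^3)^{1/2}(\hat\theta^*-\hat\theta)\le x\}.$$

Romano (1988, Theorem 2.1) proved that the two laws almost surely have the same Gaussian limit, provided that $h\to0$ and

$$nh^5/\log n\to\infty. \tag{1.1}$$

He assumed a unique, well separated mode, near which $q$ has three continuous derivatives and $q''<0$. As he notes in Subsection 2.3, the result gives intervals for $\tilde\theta$ even when bias prevents inference about the mode of $q$.

Later bootstrap theory for modes keeps hypotheses of this type. Examples are Grund and Hall (1995), Genovese et al. (2016) and Chen et al. (2016); the last two also use smoothed targets. Chen (2018, Theorem 9) gives a multivariate result under the analogue of (1.1). Doss and Wellner (2019) and Paul and Kuchibhotla (2025) obtain confidence sets by other methods, under shape constraints.

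Without any assumption on the peak, the bootstrap can fail, for instance at a tie between two peaks. To measure how common failure is, we embed a density $f$ in the exponential family

$$f_a(x)=e^{ax}f(x)\Big/\int e^{ay}f(y)\,dy,\qquad |a|\le1,$$

sample from $q=f_a$, and integrate the error over $a$. The bootstrap itself is unchanged and does not use $a$. We show that uniqueness, curvature and even continuity can then be dropped. We also show that (1.1), whose logarithm is superfluous for smooth densities, becomes necessary for any method to succeed.

The idea that bootstrap failure is exceptional is not new. Putter and van Zwet (1996) obtain consistency outside a set of first category under continuity and convergence assumptions, and Beran (1997) studies the points of failure in regular parametric models. Here $L_n(q)$ is not assumed to converge, and the size of the exceptional set is bounded as a function of $n$. That a generic perturbation isolates a maximizer is also classical; see Cox (2020) for a statistical version. Complex analysis has been used to count critical points of Gaussian mixtures, for example by Polyanskiy and Wu (2020).

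Informally, the threshold arises as follows. Near the peak, sampling noise acts like an additional tilt of size $(nh^3)^{-1/2}$. The bootstrap works if $\tilde\theta$ is nearly linear in $a$ on that scale. Gaussian smoothing leaves appreciable curvature at frequencies up to order $h^{-1}(\log n)^{1/2}$, so linearity can break down at that many values of $a$. The product of these two quantities is $\{\log n/(nh^5)\}^{1/2}$.

Section 2 states the results. Section 3 constructs the densities behind the lower bounds, and Section 4 contains the proofs.

## 2. Main results

Two assumptions are in force throughout.

**(D)** The density $f$ belongs to $\mathcal F=\{f: f(x)\le Be^{-2|x|}\text{ for all }x\}$, where $B\ge9$ is fixed.

**(K)** The kernel is Gaussian, and the bandwidth is nonrandom with $h\to0$ and $nh^5\to\infty$.

Put

$$\delta=(nh^3)^{-1/2},\qquad \kappa=\delta/h=(nh^5)^{-1/2},\qquad \varepsilon=\kappa(\log n)^{1/2}.$$

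Thus (1.1) says that $\varepsilon\to0$. Let $d_K$ and $d_L$ be the Kolmogorov and Lévy distances, so that $d_L\le d_K$. The error of the bootstrap at $q$ is

$$\Delta_n(q)=E_q\,d_K(L_n^*,L_n(q)).$$

**THEOREM 2.1.** *(Resampling from the empirical distribution) Assume (D), (K) and (1.1).*

(i) $\sup_{f\in\mathcal F}\int_{-1}^1\Delta_n(f_a)\,da\to0$.

(ii) *If also $h^2\log n\le1$, there is $C=C(B)$ such that, for all large $n$, all $f\in\mathcal F$ and all $\eta>0$,*

$$\operatorname{Leb}\{a\in[-1,1]:\Delta_n(f_a)>\eta\}\le \frac{C\varepsilon}{\eta},\qquad \int_{-1}^1\Delta_n(f_a)\,da\le C\varepsilon\log\frac1\varepsilon .$$

The lower bounds hold over a much smaller class. For $1<\beta<2$, let

$$\|g\|_\beta=\sup|g|+\sup|g'|+\sup_{x\ne y}\frac{|g'(x)-g'(y)|}{|x-y|^{\beta-1}}.$$

Write $f[g]=\varphi g/\int\varphi g$ and $\mathcal F_\beta=\{f[g]:\|g-1\|_\beta\le1/2\}$. Its members are at most $3\varphi$, so $\mathcal F_\beta\subset\mathcal F$.

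An *estimator* $H_n$ is any c.d.f. depending measurably on the sample. It may also depend on $a$. Its risk is

$$R_n(H_n,f)=\int_{-1}^1E_{f_a}\,d_L(H_n,L_n(f_a))\,da .$$

**THEOREM 2.2.** *(The minimax error) Assume (K), (1.1) and $nh^8\le1$, and let $1<\beta<2$. There are $c,C>0$ such that, for all large $n$,*

$$c\,\varepsilon\log\frac1\varepsilon\le\inf_{H_n}\sup_{f\in\mathcal F_\beta}R_n(H_n,f)\le\sup_{f\in\mathcal F}\int_{-1}^1\Delta_n(f_a)\,da\le C\varepsilon\log\frac1\varepsilon .$$

For the usual bandwidth, of order $n^{-1/7}$, this rate is $n^{-1/7}(\log n)^{3/2}$. The next theorem shows that the logarithm in (1.1) is needed even without uniformity in $f$.

**THEOREM 2.3.** *(Failure at a fixed density) Assume (K), suppose that (1.1) does not hold, and let $1<\beta<2$. For every sequence of estimators $H_n$ there is a density $f\in\mathcal F_\beta$, not depending on $n$, with $\limsup_nR_n(H_n,f)>0$.*

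Theorems 2.1 and 2.3 combine as follows.

**COROLLARY 2.1.** *Under (K), and for any $1<\beta<2$, the following are equivalent:*

(a) $nh^5/\log n\to\infty$;

(b) $\sup_{f\in\mathcal F}\int_{-1}^1\Delta_n(f_a)\,da\to0$;

(c) *some sequence of estimators satisfies $R_n(H_n,f)\to0$ for each $f\in\mathcal F_\beta$.*

A routine argument shows that the examples cannot have two continuous derivatives.

**PROPOSITION 2.1.** *Assume (D) and (K). If $f$ is twice continuously differentiable, then $\Delta_n(f_a)\to0$ for almost every $a\in[-1,1]$.*

Finally, let $t^*_\alpha=\inf\{t:P^*(\hat\theta^*\le t)\ge\alpha\}$ be the percentile confidence limit of Efron (1981).

**THEOREM 2.4.** *(Percentile intervals) Under (D) and (K), whether or not (1.1) holds,*

$$\sup_{f\in\mathcal F}\int_{-1}^1\sup_{0<\alpha<1}\big|P_{f_a}(\tilde\theta<t_\alpha^*)-\alpha\big|\,da\to0 .$$

**DISCUSSION.**

**2.1 *Assumptions.*** The constant 2 in (D) fixes the unit of measurement. After rescaling, any density under an exponential envelope is covered. The conclusions concern the smoothed mode, and convergence is in mean, whereas Romano's is almost sure. The Gaussian kernel is used in an essential way, and no claim is made for other kernels or for random bandwidths.

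**2.2 *Exceptional tilts.*** Some exceptions are unavoidable. Take an equal mixture of two distant normal densities with the same variance, and $a=0$. Then $\tilde\theta$ is the left peak, and $\hat\theta$ is near the right peak with probability tending to $1/2$. In that event the bootstrap misses the half of $L_n$ that lies far to the right. Theorem 2.1(ii) says that, for a fixed tolerance, all causes of failure together occupy a set of tilts of measure $O(\varepsilon)$.

**2.3 *Other resampling schemes.*** The lower bounds apply to every estimator. Oversmoothed resampling, subsampling and iterated bootstraps therefore cannot improve the threshold or the rate in Theorems 2.2 and 2.3.

**2.4 *Distributions and intervals.*** When (1.1) fails, the law of the pivot cannot be estimated over $\mathcal F_\beta$, yet Theorem 2.4 still gives valid intervals on average. The reason is that $\hat\theta$ behaves like an unknown increasing function of a normal variable, which is the situation for which Efron's method was designed.

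## 3. The examples

We add two perturbations to a normal density. The first is a periodic ripple, chosen so that the curvature of $\log\tilde q$ almost vanishes once per period. The second consists of bumps that are individually too small to be detected reliably, and that shift the position of the peak within a period.

Fix $1<\beta<2$, and put $\gamma=(2-\beta)^{1/2}$ and $s^2=1+h^2$. The ripple has frequency $\omega$, and we write $\lambda=\delta\omega$. There are two cases.

*Case I.* Here $\varepsilon\to0$ and $nh^8\le1$. Take

$$\omega=\gamma h^{-1}\{\log(1/h)\}^{1/2},\quad m=1,\quad v=0,\quad \chi=1+\cos,\quad O=[-\tfrac12,\tfrac12],\quad r_0=\infty .$$

Then $\lambda/\varepsilon$ lies between two positive constants depending on $\beta$.

*Case II.* Here $n$ runs through a subsequence on which $\varepsilon$ is bounded away from zero. Let $\lambda>0$ be a constant so small that $\omega=\lambda/\delta\le\gamma h^{-1}\{\log(1/h)\}^{1/2}$ for large $n$. This is possible because eventually $h\le n^{-1/6}$. Let $m,v,\chi$ be fixed $C^\infty$ functions with bounded derivatives, such that:

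- $|(m-1)^{(j)}|\le\lambda$ for $j=0,1,2$, $v\ge0$, and $\|m-v-1\|_\beta<1/2$;
- for some $r_0>0$, $v$ vanishes within distance $2r_0$ of a finite union of intervals $O\subset[-1/2,1/2]$ of total length at least $1/2$;
- $\chi(x)=\sum_{j\ge0}\chi_j\cos jx$ is nonnegative, and $\chi_1=1$.

Fix a nonzero $C^\infty$ function $\psi\ge0$ supported in $[2,3]$. For $\tau=(\tau_j)_{|j|\le1/h}$ with entries in $\{0,1\}$, define

$$g_\tau(x)=m(x)-v(x)-\Gamma\chi(\omega x)+\delta h\sum_j\tau_j\psi(x/h-j),\qquad \Gamma=\frac{s^2}{\omega^2}\exp\Big(\frac{\omega^2h^2}{2s^2}\Big). \tag{3.1}$$

In both cases $\omega h\to\infty$, and eventually $nh^8\le1$. Hence, for large $n$,

$$\kappa=o(\lambda),\qquad \omega^{-2}\le\Gamma\le2h^{3/2}\le2\kappa,\qquad \Gamma\omega^\beta\le2h^{\gamma^2/2}. \tag{3.2}$$

The $i$-th derivative of the last term of $g_\tau$ is $O(\kappa h^{2-i})$. So the last two terms tend to zero in $\|\cdot\|_\beta$, uniformly in $\tau$, and $f[g_\tau]\in\mathcal F_\beta$ for large $n$.

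**PROPOSITION 3.1.** *There are $c,\lambda_0>0$, depending only on $\beta$, with the following property. In Case I, and in Case II with $\lambda\le\lambda_0$, for all large $n$ and every estimator $H_n$,*

$$\max_\tau R_n(H_n,f[g_\tau])\ge c\lambda\log(1/\lambda).$$

## 4. Proofs

Throughout, $n$ is large and $q=f_a$ with $f\in\mathcal F$ and $|a|\le1$. Positive constants $c,C$ may change from line to line and depend only on $B$, unless stated otherwise.

The normalizing constant of $f_a$ is at most $2B$. By the Cauchy–Schwarz inequality, applied with $a$ and $-a$, it is at least $1/(2B)$. Thus $q(t)$ and $\tilde q(t)$ are at most $Ce^{-|t|}$, while $\tilde f(t)\le Ce^{-2|t|}$. Completing the square gives

$$\tilde q(t)=c_ae^{at}\tilde f(t+ah^2),\qquad 0<c_a\le C. \tag{4.1}$$

Fix constants $\mu>0$ and $A>1$ such that $\tilde q(t)$, and $\tilde f(t)e^{bt}$ for each $|b|\le3/2$, have maximum at least $8\mu$ and are at most $\mu$ for $|t|\ge A-1$. Put $I=[-A,A]$, and fix $0<u_0\le1/2$ with $e^{2Au_0}\le7/6$.

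Call $p\in C^2(I)$ *admissible* if $|p^{(j)}-\tilde q^{(j)}|\le1/n$ on $I$ for $j=0,1,2$. For such $p$ and $|u|\le u_0$, let $T(u)$ be the smallest maximizer of $p(t)e^{ut}$ on $I$. Then $p(T(u))\ge6\mu$, so $T(u)$ is interior and $(\log p)'(T(u))=-u$. It follows that the nondecreasing function $T$ is strictly increasing. Define

$$t_0=T(0),\qquad D=1\vee\sup_{0<|u|\le u_0}\frac{|T(u)-t_0|}{|u|},\qquad \|g\|=\max_{0\le j\le2}\,\sup_{t\in I}\frac{h^{j-2}|g^{(j)}(t)|}{1+|t-t_0|/h}.$$

The first lemma says that a small perturbation acts like a tilt. No concavity is needed.

**LEMMA 4.1.** *There are constants $c_0,C_0>0$ with $c_0C_0\le1/2$ such that the following holds. Let $p$ be admissible, and let $g\in C^2(\mathbb R)$ satisfy $\sup|g-\tilde q|\le\mu$ and $\|g-p\|\le w$, where $0<wD\le c_0$. Then, with $u_g=g'(t_0)/p(t_0)$,*

$$T(u_g-C_0wD|u_g|)\le M(g)\le T(u_g+C_0wD|u_g|).$$

PROOF. Let $\Lambda$ be smooth and nondecreasing, constant on $(-\infty,2\mu]$ and equal to $\log$ on $[3\mu,\infty)$. Put $\ell=\Lambda(p)$ and $\xi=\Lambda(g)-\Lambda(p)$. On $I$, the point $T(u)$ maximizes $\ell(t)+ut$, and $\hat t=M(g)$ maximizes $\ell+\xi$. The mean value theorem gives a comparison rule: if $\hat t>T(u)$, then $\xi'\ge u$ somewhere between these points; if $\hat t<T(u)$, then $\xi'\le u$ somewhere between them.

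On $I$, both $|p^{(j)}|$ and $|g^{(j)}|$ are at most $Ch^{-j}$ for $j\le2$. The chain rule therefore gives $\|\xi\|\le Cw$. Put $\bar u=\xi'(t_0)=g'(t_0)/g(t_0)$. Then $|\bar u|\le Cwh$ and $|\bar u-u_g|\le Cwh^2|u_g|$. Using the bound on $\xi''$ when $|t-t_0|\le h$, and the bound on $\xi'$ otherwise, we get

$$|\xi'(t)-\bar u|\le C'w|t-t_0|,\qquad t\in I. \tag{4.2}$$

Between $t_0$ and $\hat t$ we thus have $|\xi'|\le k$, where $k=|\bar u|+C'w|\hat t-t_0|$. If $c_0$ is small, then $k<u_0$ and $3C'wD\le1$. The comparison rule gives $T(-u)\le\hat t\le T(u)$ for every $u\in(k,u_0]$. Hence $|\hat t-t_0|\le Dk$, and so $|\hat t-t_0|\le2D|\bar u|$. This settles the case $\bar u=0$.

Otherwise, let $u_\pm=\bar u\pm3C'wD|\bar u|$. The points $T(u_\pm)$ and $\hat t$ lie within $2D|\bar u|$ of $t_0$. On that range, (4.2) gives $u_-<\xi'<u_+$. By the comparison rule, $T(u_-)\le\hat t\le T(u_+)$. Replacing $\bar u$ by $u_g$ only changes the constant. ∎

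For admissible $p$, define

$$Y=\frac{(\hat q-\tilde q)'(t_0)}{\delta p(t_0)},\qquad Y^*=\frac{(\hat q^*-\hat q)'(t_0)}{\delta p(t_0)},\qquad \sigma^2=\frac{1}{p(t_0)^2}\int\varphi'(z)^2q(t_0-hz)\,dz .$$

Unstarred probabilities refer to the sample and the resample jointly.

**LEMMA 4.2.** (i) *With probability at least $1-C/n$, both $g=\hat q$ and $g=\hat q^*$ satisfy $\sup|g-\tilde q|\le\mu$ and $\|g-\tilde q\|\le C\varepsilon$.*

(ii) $E\|\hat q-\tilde q\|^2+E\|\hat q^*-\tilde q\|^2\le C\kappa^2$.

(iii) *We have $c\le\sigma\le C$, $EY^2+EY^{*2}\le C$, and*

$$\sup_z|P(Y\le z)-\Phi(z/\sigma)|+E\sup_z|P^*(Y^*\le z)-\Phi(z/\sigma)|\le C(nh)^{-1/2}\le C\kappa .$$

PROOF. (i) For $j\le2$, $h^j(\hat q-\tilde q)^{(j)}(t)$ is an average of $n$ independent centered variables whose absolute values and variances are at most $C/h$. By Bernstein's inequality, it is at most $C\{\log n/(nh)\}^{1/2}=C\varepsilon h^2$ in absolute value, except with probability $n^{-5}$. Note that $\varepsilon h^2\to0$.

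Take a union bound over a grid of mesh $n^{-2}$ in $[-n,n]$, and interpolate using the Lipschitz constant $C/h^2$. Outside $[-n,n]$ all terms are negligible unless some $|X_i|>n/2$, which has probability at most $Cne^{-n/2}$. The same argument applies conditionally to $\hat q^*-\hat q$. Indeed $(\varphi^{(j)})^2\le C\varphi$, so the conditional variances are at most $C\hat q(t)/h$.

(ii) Let $U$ be $\hat q-\tilde q$ or $\hat q^*-\hat q$. Then $EU^{(j)}(t)^2\le C\kappa^2h^{4-2j}$ for $j\le3$. On an interval $J$ of length $h$, we have $\sup_Jg^2\le2\int_J(h^{-1}g^2+hg'^2)$. Hence $E\sup_J|h^{j-2}U^{(j)}|^2\le C\kappa^2$ for $j\le2$. Sum over the intervals at distances $kh$ from $t_0$, with the weights $(1+k)^{-2}$.

(iii) We have $\int\varphi(z)q(t_0-hz)\,dz\ge6\mu$ and $q\le C$. A fixed part of this integral therefore comes from a set $c\le|z|\le C$, which bounds $\sigma$ from below. The upper bound is clear.

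Since $|\tilde q'(t_0)|\le1/n$, we have $\operatorname{Var}Y=\sigma^2+O(n^{-2})$. The conditional variance of $Y^*$ is

$$\hat\sigma^2=p(t_0)^{-2}\Big\{\frac1{nh}\sum_i\varphi'\Big(\frac{t_0-X_i}h\Big)^2-h^3\hat q'(t_0)^2\Big\},$$

and so $E|\hat\sigma^2-\sigma^2|\le C(nh)^{-1/2}$. The summands of $Y$ and $Y^*$ are bounded by $C(nh)^{-1/2}$. Apply the Berry–Esseen theorem to $Y$, and conditionally to $Y^*$ on the event $\hat\sigma\ge\sigma/2$. ∎

The next lemma shows that $T$ is well behaved for most tilts. Put $N_n=h^{-1}(\log n)^{1/2}+\log n$.

**LEMMA 4.3.** *Fix $f\in\mathcal F$, and let $a$ range over $[-1,1]$.*

(i) *With $p=\tilde q$, we have $\operatorname{Leb}\{a:D>x\}\le C/x$ for all $x>0$.*

(ii) *There are admissible functions $p=p_a$ for which the same bound holds, and numbers $r=r(a)\in[0,u_0]$ with $\operatorname{Leb}\{a:r<x\}\le CN_nx$ for all $x>0$, such that whenever $r>0$,*

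$$T'(0)>0,\qquad |T(u)-t_0-T'(0)u|\le CT'(0)u^2/r\quad\text{for }|u|\le r/2. \tag{4.3}$$

PROOF. Let $P$ be any function within $n^{-2}$ of $\tilde f$, together with its first two derivatives, on $I'=[-A-1,A+1]$. By (4.1), $p(t)=c_ae^{at}P(t+ah^2)$ is admissible. For $|b|\le3/2$, all maximizers of $P(t)e^{bt}$ on $I'$ lie in $(-A+1,A-1)$. Let $S(b)$ be the smallest. Then

$$T(u)=S(a+u)-ah^2 .$$

The function $S$ is nondecreasing and bounded by $A$. The Hardy–Littlewood weak type inequality for the measure $dS$ gives the bound on $D$. The choice $P=\tilde f$ proves (i).

For (ii) we take $P$ to be a polynomial. Bernstein's approximation theorem (Trefethen (2013), Theorem 8.2) states the following. If a function is analytic and bounded by $G$ inside the ellipse with foci $\pm1$ and semiaxis sum $R>1$, then it is within $2GR^{-k}/(R-1)$ of a polynomial of degree $k$ on $[-1,1]$.

The function $\tilde f''$ is entire, with $|\tilde f''(t+iy)|\le Ch^{-2}e^{y^2/h^2}$. Apply the theorem on $I'$, using the ellipse with minor semiaxis $\min\{1,h(\log n)^{1/2}\}$. On this ellipse $G\le Cn^2$, so degree $CN_n$ gives error at most $n^{-3}$. Integrating twice yields a suitable nonconstant polynomial $P$ of degree $N\le CN_n$.

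The rational function $W=-P'/P$ satisfies $W(S(b))=b$. Let $\Sigma\subset\mathbb C$ consist of the point $W(\infty)=0$, the values of $W$ at the at most $2N$ zeros of $W'$, and the discontinuity points of $S$ in $(-3/2,3/2)$.

At a discontinuity $b$, both $S(b-)$ and $S(b+)$ are maximizers, so $W=b$ at both. By Rolle's theorem, the open interval between them contains a zero of $P$ or of $W'$. These intervals are disjoint, so there are at most $3N$ discontinuities. Thus $\Sigma$ has at most $5N+1$ points, and $r=\min\{u_0,\operatorname{dist}(a,\Sigma)\}$ satisfies the stated measure bound.

Over the disc $|z-a|<r$, the map $W$ is an unbranched covering. It therefore has an injective holomorphic inverse on that disc which sends $a$ to $S(a)$. Since $S$ is continuous on the real diameter, it agrees there with this inverse. In particular $T'(0)>0$.

Koebe's growth theorem (Duren (1983), Theorem 2.6) states that an injective holomorphic function $F$ on the unit disc, with $F(0)=0$ and $F'(0)=1$, satisfies $|F(z)|\le|z|/(1-|z|)^2$. By the maximum principle, $|F(z)-z|\le C|z|^2$ for $|z|\le1/2$. Rescaling gives (4.3). ∎

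PROOF OF THEOREM 2.1. We use an elementary fact. Suppose that $c\le\sigma\le C$, that the law of $Z$ is within $b_1$ of $N(0,\sigma^2)$ in $d_K$, and that $|V-Z|\le b_2(1+Z^2)$ except with probability $b_3$. Then

$$\sup_z|P(V\le z)-\Phi(z/\sigma)|\le C(b_1+b_2+b_3). \tag{4.4}$$

To see this, bracket $\{V\le z\}$ by the events $\{Z\pm b_2(1+Z^2)\le z\}$. Each restricts $Z$ to an interval or the complement of one, so $Z$ may be taken normal at a cost of $2b_1$. We may assume $b_2\le1/4$, and the event $|Z|>1/(2b_2)$ then has probability $O(b_2)$. The remaining values with $|Z-z|\le b_2(1+Z^2)$ form a set of length at most $Cb_2(1+z^2)$, on which the density is at most $Ce^{-cz^2}$. This proves (4.4).

Take $p$ and $r$ from Lemma 4.3(ii), and put $\rho=\varepsilon D+\delta/r$. We claim that

$$\Delta_n(q)\le C\rho. \tag{4.5}$$

We may assume that $\rho$ is below a small constant. Note that $\|\tilde q-p\|\le\kappa$. On the event in Lemma 4.2(i), Lemma 4.1 applies with $w=C\varepsilon$ to $g=\tilde q$, $\hat q$ and $\hat q^*$. The three values of $u_g/\delta$ are $z_0$, $z_0+Y$ and $z_0+Y+Y^*$, where $|z_0|\le C/(n\delta)\le C\varepsilon$.

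If $|Y|$ and $|Y^*|$ are at most $1/(10\rho)$, then $|u_g|\le r/3$ in all three cases. Lemma 4.1 and (4.3) then give

$$\Big|\frac{M(g)-t_0}{\delta T'(0)}-\frac{u_g}\delta\Big|\le C\rho\Big(\frac{|u_g|}\delta+\frac{u_g^2}{\delta^2}\Big).$$

Put $V=(\hat\theta-\tilde\theta)/\{\delta T'(0)\}$ and $V^*=(\hat\theta^*-\hat\theta)/\{\delta T'(0)\}$. Outside an event of probability at most $C/n+C\rho^2\le C\rho$, we obtain

$$|V-Y|\le C\rho(1+Y^2),\qquad |V^*-Y^*|\le C\rho(1+Y^2)(1+Y^{*2}).$$

Apply (4.4) to $V$. Apply it conditionally to $V^*$, with $b_2=C\rho(1+Y^2)$, and take expectations using Lemma 4.2(iii). Since $d_K$ is unchanged by a common rescaling, (4.5) follows.

By (4.5) and Lemma 4.3,

$$\operatorname{Leb}\{a:\Delta_n(f_a)>\eta\}\le C(\varepsilon+\delta N_n)/\eta\le C(\varepsilon+\delta\log n)/\eta .$$

Under (K), $\delta\log n\le n^{-1/5}\log n\to0$. If $h^2\log n\le1$, then $\delta\log n\le\varepsilon$. The measure is also at most 2, and integration over $0<\eta<1$ completes both parts. ∎

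PROOF OF THEOREM 2.4. Take $p=\tilde q$, so that $t_0=\tilde\theta$. By Lemma 4.3(i), $D\le\kappa^{-1/2}$ outside a set of tilts of measure $C\kappa^{1/2}$. Fix a tilt with this property.

By Lemma 4.2, Lemma 4.1 applies to $\hat q^*$ with $w=c_0/D$, except with probability $C\kappa$. When it applies, strict monotonicity of $T$ shows that $\hat\theta^*\le\tilde\theta$ if and only if $Y+Y^*\le0$. Thus $\Pi=P^*(\hat\theta^*\le\tilde\theta)$ satisfies

$$E|\Pi-\Phi(-Y/\sigma)|\le C\kappa .$$

The law of $\Phi(-Y/\sigma)$ is within $C\kappa$ of the uniform law in $d_K$. By Markov's inequality, the law of $\Pi$ is within $C\kappa^{1/2}$ of it. Finally, $\tilde\theta<t_\alpha^*$ if and only if $\Pi<\alpha$. ∎

PROOF OF PROPOSITION 2.1. A tie at $a$ produces a jump of the monotone function $a\mapsto M(f_a)$. So $q=f_a$ has a unique mode $\theta$ for all but countably many $a$. Sard's theorem, applied to $-f'/f$ on $\{f>0\}$, gives $(\log q)''(\theta)<0$ for almost every $a$.

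Fix such an $a$ and take $p=\tilde q$. Then $\tilde q\to q$ uniformly, and with two derivatives near $\theta$. For $u$ in a fixed neighborhood of zero, $T(u)$ therefore lies in an interval on which $(\log\tilde q)''$ is negative and bounded away from zero. Hence $D=O(1)$, and $T'(u_n)\to-1/(\log q)''(\theta)$ whenever $u_n\to0$.

Lemmas 4.1 and 4.2, with $w=\kappa^{1/2}$, now give $V=Y+o_P(1)$ and $V^*=Y^*+o_P(1)$, where $V,V^*$ are as in the proof of Theorem 2.1. Lemma 4.2(iii) finishes the proof. ∎

PROOF OF PROPOSITION 3.1. We use the lemmas with $B=9$ and $p=\tilde q$. Constants, including those implicit in $O(\cdot)$ and $\asymp$, now depend only on $\beta$. How large $n$ must be may depend on all the fixed objects of Section 3. All estimates are uniform in $\tau$.

*Step 1. The smoothed density.* Let $q_\tau=f[g_\tau]_a$, which is proportional to $\varphi(x-a)g_\tau(x)$. Put $G=g_\tau*\varphi_{h/s}$, and change variables by $t=s^2y-ah^2$. Completing the square shows that $\tilde q_\tau(t)e^{ut}$ is proportional to

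$$\exp\{-s^2(y-a-u)^2/2\}\,G(y). \tag{4.6}$$

Its critical points solve $Q_\tau(y)=a+u$, where $Q_\tau(y)=y-G'(y)/\{s^2G(y)\}$.

Smoothing turns $\Gamma\chi(\omega x)$ into

$$\Gamma\chi_0+\frac{s^2}{\omega^2}\Big\{\cos\omega y+\sum_{j\ge2}\chi_je^{-(j^2-1)\omega^2h^2/(2s^2)}\cos j\omega y\Big\}.$$

In Case I the sum is absent. In Case II it tends to zero, as do its first two derivatives with respect to $\omega y$. Also in Case II, $h^{3/2}=o(\delta)$, smoothing changes $m$ by $o(\delta)$ in $C^2$, and the contribution of $v$ and its derivatives is exponentially small within distance $r_0$ of $O$.

Using (3.2), we conclude that in both cases, within distance $r_0$ of $O$,

$$G=m+o(\lambda),\qquad G'=m'+s^2\omega^{-1}\sin\omega y+O(\delta),\qquad G''=m''+s^2\cos\omega y+o(\lambda).$$

In Case II the first error is in fact $o(\delta)$, and in Case I we have $m'=0$. Define

$$Q(y)=y-m'(y)/m(y)-\omega^{-1}\sin\omega y .$$

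Since $\lambda/\omega=\delta$, on the same set we have

$$Q_\tau=Q+O(\delta),\qquad Q_\tau'=1-\cos\omega y+O(\lambda). \tag{4.7}$$

The second formula also holds for $Q'$, on the whole line.

*Step 2. Choice of tilts.* Let $C_1$ be a large constant and $\nu_0$ a small one. Choose $\lambda_0$ so that $C_1\lambda_0^{1/6}\le\nu_0$. Let $\mathcal Y$ be the set of $y_0\in O$ whose phase $\nu=\omega y_0\bmod2\pi$ lies in $[C_1\lambda^{1/3},\nu_0]$. For $y_0\in\mathcal Y$, put

$$a=Q(y_0),\qquad \zeta=\lambda/\nu^3\le C_1^{-3},\qquad J=\{y:|y-y_0|\le\nu/(2\omega)\}.$$

For $0<\nu'\le1$, the mean of $1-\cos$ over any interval with endpoint $\nu'$ is at least $c\nu'^2$. Indeed, at least a third of such an interval is at distance $\nu'/2$ or more from $2\pi\mathbb Z$. Since $\lambda/\nu^2=\nu\zeta$ is small, (4.7) gives

$$\frac{Q_\tau(y')-Q_\tau(y)}{y'-y}\ge c\nu^2\qquad\text{for }y\in J,\quad |y'-y_0|\le r_0,\quad y'\ne y. \tag{4.8}$$

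The same bound holds for $Q$ with no restriction on $|y'-y_0|$. Thus $Q$ maps $\mathcal Y$ injectively into $[-1,1]$, with derivative at least $c\nu^2$.

On $J$ we have $Q_\tau'\asymp\nu^2$. Hence $Q_\tau(J)$ contains all points within $c\delta/\zeta-C\delta$ of $a$. Let $C_2$ be twice the upper bound for $\sigma$. If $C_1$ is large, then for each $|u|\le C_2\delta$ the equation $Q_\tau(y)=a+u$ has a solution $y_\tau(u)\in J$. By (4.8), it is the only solution within $r_0$ of $y_0$.

In Case II we must exclude more distant maximizers. Put $a_0=y_0-m'(y_0)/m(y_0)$ and $k(y)=\log m(y)-(y-a_0)^2/2$. Then $a-a_0\to0$, $k'(y_0)=0$ and $k''\le-1/2$. Moreover $G\to m-v$ uniformly, with $v\ge0$ and $v(y_0)=0$. For $t\in I$, the logarithm of (4.6), minus its value at $y_0$, is therefore at most

$$-(y-y_0)^2/4+C|u|+o(1).$$

So its maximizers lie within $r_0$ of $y_0$ when $|u|\le cr_0^2$.

In both cases, the function $T=T_\tau$ associated with $q_\tau$ thus satisfies

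$$T_\tau(u)=s^2y_\tau(u)-ah^2,\qquad T_\tau'(u)=\frac{s^2}{Q_\tau'(y_\tau(u))}\asymp\nu^{-2}\qquad(|u|\le C_2\delta). \tag{4.9}$$

By (4.8), $D\le C/\nu^2$ in Case I. In Case II, $D$ is bounded independently of $n$, $y_0$ and $\tau$.

*Step 3. Quantiles of the pivot.* Let $\sigma_\tau$ be the value of $\sigma$ for $q_\tau$, and put

$$x_\tau(z)=\{T_\tau(\delta\sigma_\tau z)-T_\tau(0)\}/\delta .$$

Apply Lemma 4.1 to $\hat q$, for which $u_g=\delta Y$. When the lemma applies and $1\le z\le2$, the event $\hat\theta\le T_\tau(\delta\sigma_\tau z)$ holds if $Y\le\sigma_\tau z/(1+C_0wD)$. It fails if $Y>\sigma_\tau z/(1-C_0wD)$.

In Case I take $w=C\varepsilon$. Then $wD\le C\nu\zeta$, and the exceptional probability is at most $C/n$. In Case II take $w=\kappa^{1/2}$. Then $wD$ and the exceptional probability tend to zero, while $\nu\zeta\ge\lambda$. By Lemma 4.2(iii), in both cases

$$L_n(x_\tau(z);q_\tau)=\Phi(z)+O(\nu\zeta),\qquad 1\le z\le2. \tag{4.10}$$

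*Step 4. The effect of one bump.* Let $j=\lfloor y_0/h\rfloor$. Suppose $\tau_j=0$, and let $\bar\tau$ be $\tau$ with this entry changed to 1. The change adds to $G$ the function

$$\Psi(y)=\delta h\,(\psi*\varphi_{1/s})(y/h-j).$$

The length of $J$ is $o(h)$, so $y/h-j\in[-1/2,3/2]$ on $J$. This range lies to the left of the support of $\psi$. Hence $\Psi'\asymp\delta$ and $\Psi=O(\delta h)$ on $J$, which gives $c\delta\le Q_\tau-Q_{\bar\tau}\le C\delta$ there. Consequently

$$y_{\bar\tau}(u)-y_\tau(u)\asymp\delta/\nu^2 .$$

The phase therefore increases by at least $c\nu\zeta$, within a range where the sine is at least $c\nu$. By (4.7),

$$Q_{\bar\tau}'(y_{\bar\tau}(u))-Q_\tau'(y_\tau(u))\ge c\nu^2\zeta-C\lambda=(c-C\nu)\nu^2\zeta .$$

For small $\nu_0$, (4.9) now gives $T_\tau'(u)\ge(1+c\zeta)T_{\bar\tau}'(u)$ for $|u|\le C_2\delta$.

Both $\tilde q(t_0)$ and the integral defining $\sigma^2$ are Lipschitz in $t_0$ with constant $C/h$. The two values of $t_0$ differ by $O(\delta/\nu^2)$, and $\sup|q_\tau-q_{\bar\tau}|=O(\delta h)$. Thus

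$$|\sigma_\tau-\sigma_{\bar\tau}|\le C\kappa/\nu^2\le C\nu\zeta .$$

Integrating the inequality between the derivatives, we get $x_\tau(1)\ge x_{\bar\tau}(1)+c\zeta/\nu^2$ for small $\nu_0$. Since $x_{\bar\tau}'\le C/\nu^2$, there is a constant $c'>0$, independent of $\nu_0$, such that

$$x_\tau(1)\ge x+c'\zeta,\qquad\text{where }x=x_{\bar\tau}(1+c'\zeta).$$

By (4.10),

$$L_n(x;q_{\bar\tau})-L_n(x+c'\zeta;q_\tau)\ge\Phi(1+c'\zeta)-\Phi(1)-C\nu\zeta .$$

Fixing $\nu_0$ small enough, we conclude that

$$d_L(L_n(q_\tau),L_n(q_{\bar\tau}))\ge c\zeta. \tag{4.11}$$

*Step 5. Averaging.* This step is the method of Le Cam and Assouad. The chi-squared divergence between $q_{\bar\tau}$ and $q_\tau$ is at most

$$C\int(g_{\bar\tau}-g_\tau)^2\le C\delta^2h^3=C/n.$$

The Kullback–Leibler divergence between the two sample laws is therefore bounded. Two laws with divergence $K$ satisfy $\int\min(dP_0,dP_1)\ge e^{-K}/2$ (Tsybakov (2009), Lemma 2.6). By (4.11) and the triangle inequality, the expected losses of $H_n$ at $q_\tau$ and $q_{\bar\tau}$ sum to at least $c\zeta$.

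Pairing the vectors $\tau$ in this way shows that the expected loss at $a=Q(y_0)$, averaged over $\tau$, is at least $c\zeta$. Integrating over $a\in Q(\mathcal Y)$ gives

$$\max_\tau R_n(H_n,f[g_\tau])\ge c\int_{\mathcal Y}\zeta\nu^2\,dy_0=c\lambda\int_{\mathcal Y}\frac{dy_0}\nu .$$

The set $O$ contains at least $c\omega$ full periods. Each contributes

$$\omega^{-1}\log\frac{\nu_0}{C_1\lambda^{1/3}}\ge\frac{\log(1/\lambda)}{6\omega}$$

to the last integral, and the proposition follows. ∎

PROOF OF THEOREM 2.2. The first inequality is Case I of Proposition 3.1. The second follows by taking $H_n=L_n^*$. The third is Theorem 2.1(ii), which applies because $h\le n^{-1/8}$. ∎

PROOF OF THEOREM 2.3. First we show that, for fixed $n$, the risk $R_n(H_n,f[g])$ is continuous in $g$ under uniform convergence, for $1/2\le g\le3/2$. Under such convergence, the sample laws converge in total variation and the smoothed densities converge uniformly. The smoothed modes converge whenever the limiting one is unique. By (4.1) and the monotonicity of $S$, this holds for all but countably many $a$. For these $a$ the laws $L_n$ converge weakly, and dominated convergence gives the assertion.

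Since (1.1) fails, $\varepsilon$ is bounded away from zero along a subsequence. Fix $\lambda\le\lambda_0$ as in Case II, and let $2c_*$ be the lower bound in Proposition 3.1. Starting from $m_0=1$ and $v_0=0$, we construct $m_k$, $v_k$ and $g_k=m_k-v_k$ inductively.

At stage $k$, take $m=m_{k-1}$ and $v=v_{k-1}$. Choose $\chi$ as in Case II, supported within distance $\pi2^{-k-3}$ of $2\pi\mathbb Z$. For a large $n_k>n_{k-1}$ in the subsequence, Proposition 3.1 supplies $\tau$ such that $g_k=g_\tau$ satisfies

$$R_{n_k}(H_{n_k},f[g_k])\ge2c_* .$$

Obtain $m_k$ by adding the last term of $g_\tau$ in (3.1) to $m_{k-1}$, and put $v_k=v_{k-1}+\Gamma\chi(\omega\,\cdot)$. By continuity, there is $\eta_k>0$ such that this risk remains at least $c_*$ within uniform distance $\eta_k$ of $g_k$.

By the estimates of Section 3, $n_k$ can be taken so large that, whatever $\tau$ is:

- $m_k-m_{k-1}$ and its first two derivatives are bounded by $\lambda2^{-k}$;
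- $\|g_k-g_{k-1}\|_\beta\le2^{-k-1}\min(1,\eta_1,\dots,\eta_{k-1})$;
- the support of $v_k-v_{k-1}$ within $[-1/2,1/2]$ is covered by finitely many intervals of total length at most $2^{-k-2}$.

These conditions preserve the hypotheses of Case II. In particular, $v_k$ vanishes on finitely many subintervals of $[-1/2,1/2]$ of total length at least $3/4$. Shrinking them slightly gives the next $O$ and $r_0$.

The functions $g_k$ converge in $\|\cdot\|_\beta$ to a function $g$ with $\|g-1\|_\beta\le1/2$ and $\sup|g-g_k|\le\eta_k$ for every $k$. Hence $f=f[g]$ belongs to $\mathcal F_\beta$, and $R_{n_k}(H_{n_k},f)\ge c_*$ for every $k$. ∎
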